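# PENALTY TRAJECTORIES OF CONVEX PROGRAMS WITH GENERIC RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty trajectory of a convex program with non-tubular data may have no limit. We ask whether this failure survives a perturbation of the right-hand side. We consider strictly feasible programs with compact optimal sets and unique trajectories, and smooth penalties θ for which $\theta'(-t)$ is regularly varying of index $-1-p$, with $0\le p\le+\infty$. When $p$ is finite, the trajectory converges to the θ-center outside a meagre set of right-hand sides. This set is Lebesgue null for every program if and only if $\liminf_{t\to+\infty}t^2\theta'(-t)>0$, so that the inverse barrier is the threshold. For $C^\infty$ data it is null for every finite $p$, although it may have full Hausdorff dimension. For the exponential penalty, a $C^\infty$ program can diverge on an open set of right-hand sides.

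**Keywords.** Convex Programming, Penalty Methods, Generic Convergence, Value Function, Tubular Functions.

**MSC 2020.** 90C25, 90C31, 49M37, 28A78.

## 1. Introduction

Consider the family of convex programs

$$(\mathrm{CP}_0^b)\qquad v(b):=\operatorname{Inf}\{\Phi_0(x)\ :\ \Phi_i(x)\le b_i,\ i=1,\dots,M\},$$

indexed by the right-hand side $b\in\mathbb R^M$. A penalty function θ gives the approximations

$$(\mathrm{CP}_r^b)\qquad \operatorname{Inf}\Big\{\Phi_0(x)+r\sum_{i=1}^M\theta\Big(\frac{\Phi_i(x)-b_i}{r}\Big)\ :\ x\in\mathbb R^N\Big\},$$

whose solutions $x_r(b)$ form the penalty trajectory. As $r\to0$ the trajectory approaches the optimal set, but it need not converge when this set has more than one point.

Convergence is known under structural assumptions. Auslender, Cominetti and Haddou [3] treated linear programs. For the logarithmic barrier, McLinden [14] assumed strict complementarity, Monteiro and Zhou [15] analyticity, and McCormick and Witzgall [13] weak analyticity. Alvarez [2] and Cominetti [8] considered quasianalytic data. Champion [7] extended their results to *tubular* data, the limit being the optimal solution called the θ-center. More recently, Abernethy, Schapire and Syed [1] proved convergence of the exponential loss minimizer under a lexicographic stability condition.

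In the other direction, Champion [7, Theorem 5.5] built divergent trajectories for many penalties, with the constraints $x_1\le1$ and $x_2\le1$. Gilbert, Gonzaga and Karas [11] gave a $C^\infty$ example for the logarithmic barrier, and Bolte and Pauwels [6] one for a specially designed barrier. Qian, Liao, Sun and Zhu [17] restore convergence, for linear constraints, by changing the trajectory.

Each of these counterexamples concerns one right-hand side. We ask what happens when the two numbers 1 in Champion's example are allowed to move: *can a generic choice of $b$ replace tubularity?* A generic linear perturbation of the objective makes the solution unique (see [9], [18]) and so removes the selection problem. A perturbation of $b$ does not, since the optimal set may be a segment for all $b$ in an open set.

The answer depends on the tail of θ. Let $\theta_p(t)=(-t)^{-p}/p$ for $p>0$, and $\theta_0(t)=-\log(-t)$. Under the standing hypotheses of §2, and among strictly feasible right-hand sides, we prove the following.

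- For $0\le p\le1$, the trajectory of every convex program converges to the θ-center outside a meagre Lebesgue null set.
- For $1<p<+\infty$, the exceptional set is still meagre, but divergence may occur at almost every point of an open set. This can happen with $C^k$ data for any integer $k<1+p$. It cannot happen with $C^\infty$ data.
- For the exponential penalty, divergence may occur on a whole open set, with a $C^\infty$ objective in two variables and bound constraints.

For the logarithmic barrier, the first statement can also be obtained by combining McLinden's theorem with generic strict complementarity. We know of no earlier form of it for the inverse barrier, nor of the other two statements. We also obtain sharp bounds on the Hausdorff dimension of the exceptional set.

The threshold $p=1$ has a simple origin. Along the trajectory, the binding constraints are displaced by $O(r)$, while the slack constraints select the limit with a weight of order $r^{1+p}$. For almost every $b$, Alexandrov's theorem shows that the lack of tubularity of $v$ at distance $O(r)$ is $o(r^2)$.

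The hypotheses are collected in §2, and §3 deals with θ-centers and nondegeneracy. In §4 we introduce an asymptotic form of tubularity for the value function and estimate the set where it fails. The convergence result (theorem 5.1) and the examples showing its sharpness are in §5.

## 2. Penalty methods with a variable right-hand side

We write $\Phi=(\Phi_1,\dots,\Phi_M)$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, strict or not, are componentwise. We assume

$$(H_0)\quad\begin{cases}\Phi_0:\mathbb R^N\to\mathbb R\cup\{+\infty\}\text{ is closed, proper and convex, and }\Phi_1,\dots,\Phi_M\text{ are finite and convex},\\ \{x:\Phi_0(x)\le c,\ \Phi(x)\le u\}\text{ is bounded for all }c\in\mathbb R,\ u\in\mathbb R^M,\\ (\Phi_0,\Phi)\text{ is not constant on any nontrivial segment of }\operatorname{dom}\Phi_0.\end{cases}$$

The second line holds as soon as one of the programs has a nonempty compact optimal set. The third is the uniqueness condition of [7]. Let

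$$\Omega=\{b:\ \Phi(x)<b\text{ for some }x\in\operatorname{dom}\Phi_0\}$$

be the open convex set on which Slater's condition holds. For $b\in\Omega$, the optimal set $S(b)$ is nonempty and compact. On Ω, the function $v$ is finite, convex and componentwise nonincreasing.

The penalty satisfies

$$(H_1)\quad\begin{cases}\operatorname{dom}\theta=\,]-\infty,\eta[\ \text{ with }\eta\in[0,+\infty],\qquad \theta(t)\to+\infty\text{ as }t\to\eta^-,\\ \theta\text{ is differentiable and }\theta'\text{ is an increasing bijection from }]-\infty,\eta[\text{ onto }]0,+\infty[.\end{cases}$$

This is the setting of [7] for smooth strictly convex penalties, with the rescaling $\alpha(r)=r$. The following result is taken from [8] and [7, Theorem 2.1 and Lemma 2.2].

**Theorem 2.1.** *Assume $(H_0)$ and $(H_1)$, and let $b\in\Omega$. For small $r>0$, the problem $(\mathrm{CP}_r^b)$ has a unique solution $x_r(b)$. It stays bounded as $r\to0$, and its cluster points lie in $S(b)$.*

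For $p\in[0,+\infty]$, we consider the tail condition

$$(R_p)\qquad \lim_{t\to+\infty}\frac{\theta'(-\tau t)}{\theta'(-t)}=\tau^{-1-p}\quad\text{for all }\tau>1,$$

where $\tau^{-\infty}=0$. For finite $p$, the formula extends to all $\tau>0$. We set

$$\omega(r):=\theta'(-1/r).$$

This function is increasing and tends to 0 with $r$. Under $(R_p)$ one has (see [5])

$$(1)\qquad \lim_{r\to0}\frac{\log\omega(r)}{\log r}=1+p .$$

**Examples.** The barrier $\theta_p$ satisfies $(R_p)$, with $\omega(r)=r^{1+p}$. The inverse barrier is $\theta_1$. The modified barriers $-\log(1-t)$ and $t/(1-t)$ satisfy $(R_0)$ and $(R_1)$, with $\omega(r)\sim r$ and $\omega(r)\sim r^2$. The exponential penalty satisfies $(R_\infty)$.

## 3. θ-centers and nondegenerate right-hand sides

For $b\in\Omega$, let $J(b)$ be the set of indices $j$ such that $\Phi_j(x)<b_j$ for some $x\in S(b)$. By convexity, a single $x$ serves for all of them. For finite $p$, set

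$$\beta(s)=\int_s^1\tau^{-1-p}\,d\tau\quad(s>0),\qquad\beta(0)=+\infty .$$

Under $(R_p)$, dominated convergence gives, for every $s>0$,

$$(2)\qquad \beta_r(s):=\frac{r}{\omega(r)}\Big[\theta\Big(-\frac sr\Big)-\theta\Big(-\frac1r\Big)\Big]=\int_s^1\frac{\theta'(-\tau/r)}{\theta'(-1/r)}\,d\tau\ \longrightarrow\ \beta(s).$$

**Definition 3.1.** *Assume $(R_p)$ with $p$ finite. The **θ-center** of $(\mathrm{CP}_0^b)$ is the minimizer over $S(b)$ of $\sum_{j\in J(b)}\beta(b_j-\Phi_j(x))$.*

A minimizer exists by compactness. Since β is decreasing and strictly convex, $(\Phi_0,\Phi)$ is constant on the segment joining two minimizers, so the minimizer is unique.

This point is the θ-center of [7, Definition 3.2]. Indeed, by (2), the θ-average of $y$ is minus the power mean of order $-p$ of $-y$, and it vanishes when a component of $y$ does.

**Definition 3.2.** *A point $b\in\Omega$ is **nondegenerate** if $v$ is differentiable at $b$ and $\partial_iv(b)<0$ for every $i\notin J(b)$.*

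Equivalently, the Lagrange multiplier is unique and strict complementarity holds. The measure part of the next lemma is a form of the generic nondegeneracy theorem of Drusvyatskiy and Lewis [9]. We include a direct proof, which also gives the category part.

**Lemma 3.3.** *Under $(H_0)$, the degenerate points of Ω form a meagre Lebesgue null set.*

*Proof.* The set where the convex function $v$ is not differentiable is meagre and null. Let $(e_j)$ be the canonical basis, and put

$$Z_j=\{b\in\Omega:v(b+e_j)=v(b)\},\qquad Y_j=Z_j\setminus\bigcup_{n\ge1}(Z_j+e_j/n).$$

If $b\in Z_j$, then convexity and monotonicity make $v$ constant on $b+\mathbb R_+e_j$, and this ray lies in $Z_j$. Hence the Borel set $Y_j$ meets each line of direction $e_j$ at most once. It is null by Fubini's theorem and meagre by the Kuratowski–Ulam theorem [16].

Let $b$ be a degenerate point of differentiability. Then $\partial_jv(b)=0$ for some $j\notin J(b)$, so $b\in Z_j$. If $b-e_j/n$ belonged to $Z_j$, we would have $S(b-e_j/n)\subset S(b)$, and thus $j\in J(b)$. Therefore $b\in Y_j$. **Q.E.D.**

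## 4. Asymptotic tubularity of the value function

Roughly speaking, a function is tubular [7, Definition 4.3] if its constancy on a segment forces it to be nonincreasing on short parallel segments starting nearby. We need a property of this kind only for $v$, and only up to a small error.

Let $J\subset\{1,\dots,M\}$ be nonempty, with complement $I$, and let $q<q'$ belong to $\mathbb Q^J$. The associated **defect** is the function

$$w(u)=v(u_I,q)-v(u_I,q'),\qquad u\in U:=\{u\in\mathbb R^M:(u_I,q)\in\Omega\}.$$

It is a nonnegative difference of finite convex functions on the open convex set $U$. There are countably many defects.

**Definition 4.1.** *The function $v$ is **ω-tubular at $b$** if every defect $w$ which is defined and vanishes at $b$ satisfies*

$$\sup_{|u-b|\le\rho}w(u)=o(\omega(\rho))\quad\text{as }\rho\to0 .$$

**Proposition 4.2.** *Assume $(H_0)$. Let $w$ be a defect and $Z=\{b\in U:w(b)=0\}$.*

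*i. For every $b\in Z$ outside a nowhere dense set, $w$ vanishes near $b$.*

*ii. For almost every $b\in Z$, one has $w(u)=o(|u-b|^2)$.*

*iii. Let $0<s<1$. For $\mathcal H^{M-1+s}$-almost every $b\in Z$, one has $w(u)=O(|u-b|^{1+s})$.*

*Proof.* *i.* The set $Z$ is closed in $U$, so $Z\setminus\operatorname{int}Z$ is nowhere dense.

*ii.* By Alexandrov's theorem [10, §6.4], a finite convex function has a second order Taylor expansion almost everywhere. Thus almost every $b\in Z$ is a density point of $Z$ at which $w$ has such an expansion. Since $b$ minimizes $w$, it reads

$$w(u)=Q(u-b)+o(|u-b|^2)$$

with $Q$ a nonnegative quadratic form. If $Q\ne0$, then $w$ is positive near $b$ on an open cone with vertex $b$. This is impossible at a density point of $Z$.

*iii.* Write $w=g_1-g_2$ with $g_1,g_2$ convex, and let μ be the nonnegative Radon measure $\Delta g_1$. By the density theorem [12, Theorem 6.9],

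$$\mu(B(b,t))=O(t^{M-1+s})\quad\text{as }t\to0$$

for $\mathcal H^{M-1+s}$-almost every $b\in U$. Fix such a point $b$ in $Z$. Let ℓ be an affine minorant of $g_2$ with $\ell(b)=g_2(b)$. The convex function $h=g_1-\ell$ satisfies $h\ge w\ge0$, $h(b)=0$ and $\Delta h=\mu$.

By Green's formula, the mean of $h$ on the sphere of center $b$ and radius ρ is a dimensional constant times

$$\int_0^\rho t^{1-M}\mu(B(b,t))\,dt=O(\rho^{1+s}).$$

For $|u-b|\le\rho$, the value $h(u)$ is at most the mean of $h$ on $B(u,\rho)$, hence at most $2^M$ times its mean on $B(b,2\rho)$. So $w(u)\le h(u)=O(\rho^{1+s})$. **Q.E.D.**

Smooth data need not have a smooth value function. Nevertheless, their defects vanish to high order at almost every zero. The proof borrows the polynomial approximation method of Yomdin's quantitative Sard theorem [22]. It uses three published results.

- **Jackson's theorem** [19]. A $C^k$ function on $\mathbb R^N$ can be uniformly approximated on a given cube, with error $O(d^{-k})$, by polynomials of degree at most $d$.
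- **Effective quantifier elimination** [4]. Consider a first order formula over $\mathbb R$ with a fixed number of variables and of polynomials, the latter of degree at most $d$, where $d\ge2$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are bounded by a fixed power of $d$.
- **Wongkew's inequality** [21]. Let $V\subset\mathbb R^M$ be the zero set of a nonzero polynomial of degree at most $m$, and let $K$ be a ball of radius $R$. The ρ-neighbourhood of $V\cap K$ has measure at most $C_M\sum_{j=1}^M(m\rho)^jR^{M-j}$.

**Proposition 4.3.** *There is a constant $\kappa=\kappa(N,M)$ with the following property. Assume that $(H_0)$ holds and that $\Phi_0,\dots,\Phi_M$ are of class $C^k$ on $\mathbb R^N$, with $k\ge1$. Then every defect satisfies $w(u)=O(|u-b|^{k/\kappa})$ at almost every point $b$ of its zero set $Z$.*

*Proof.* It suffices to consider $b$ in a closed ball $K\subset U$. The points $(u_I,q)$ and $(u_I,q')$, for $u\in K$, form a compact set $K'\subset\Omega$. Choose a compact neighbourhood $K''\subset\Omega$ of $K'$. The function $v$ is Lipschitz on $K''$. By $(H_0)$, all the sets $S(a)$ with $a\in K''$ lie in one closed cube $X$.

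Take polynomials $P_0,\dots,P_M$ of degree at most $d$ such that $|P_i-\Phi_i|\le\varepsilon_d:=Cd^{-k}$ on $X$. Write $P=(P_1,\dots,P_M)$ and set

$$v_d(a)=\min\{P_0(x):x\in X,\ P(x)\le a\}.$$

For large $d$ and all $a\in K'$,

$$v(a+\varepsilon_d\mathbf 1)-\varepsilon_d\le v_d(a)\le v(a-\varepsilon_d\mathbf 1)+\varepsilon_d .$$

Hence $w_d(u):=v_d(u_I,q)-v_d(u_I,q')$ satisfies $|w_d-w|\le L\varepsilon_d$ on $K$, with $L$ independent of $d$. For the set $A_d=\{u\in K:w_d(u)\le L\varepsilon_d\}$, this gives

$$(3)\qquad Z\cap K\subset A_d\subset\{w\le2L\varepsilon_d\}.$$

A point $u\in K$ belongs to $A_d$ if and only if

$$\forall x\in X\ \ \exists x'\in X:\quad P(x)\le(u_I,q')\ \Longrightarrow\ \big[P(x')\le(u_I,q)\ \text{ and }\ P_0(x')\le P_0(x)+L\varepsilon_d\big].$$

Eliminate the quantifiers, and multiply the nonzero polynomials of the resulting formula. The product vanishes on $\partial A_d$, because all signs are locally constant outside its zero set. Its degree is at most $d^\nu$ for some $\nu=\nu(N,M)$.

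Put $\kappa=\nu+2$ and $\rho_d=d^{-\kappa}$. By Wongkew's inequality, the $\rho_d$-neighbourhood of $\partial A_d$ has measure $O(d^{-2})$. By the Borel–Cantelli lemma, almost every $b\in Z\cap K$ lies outside this neighbourhood for all large $d$. Since $b\in A_d$, we then have $B(b,\rho_d)\subset A_d$, and (3) yields

$$w\le2LC\rho_d^{k/\kappa}\quad\text{on }B(b,\rho_d).$$

The conclusion follows because $\rho_{d+1}/\rho_d\to1$. **Q.E.D.**

## 5. Generic convergence to the θ-center

### 5.1. The convergence result

Let $D$ be the set of $b\in\Omega$ for which $x_r(b)$ has no limit as $r\to0$. When $(R_p)$ holds with $p$ finite, let $E\supset D$ be the set of $b\in\Omega$ for which $x_r(b)$ does not converge to the θ-center.

**Theorem 5.1.** *Assume $(H_0)$, $(H_1)$ and $(R_p)$ with $0\le p<+\infty$.*

*i. The set $E$ is meagre.*

*ii. If $\liminf_{t\to+\infty}t^2\theta'(-t)>0$, then $E$ is Lebesgue null.*

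*iii. If $\Phi_0,\dots,\Phi_M$ are of class $C^k$ on $\mathbb R^N$ with $k>\kappa(N,M)(1+p)$, then $E$ is Lebesgue null.*

*iv. If $p<1$, the nondegenerate points of $E$ form a set of Hausdorff dimension at most $M-1+p$.*

**Remark.** Statements *i*, *ii* and *iv* require no smoothness of the data. In particular, $\Phi_0$ may include the indicator function of any closed convex set, as long as $(H_0)$ holds.

We deduce the theorem from a selection result for a single right-hand side.

**Theorem 5.2.** *Assume $(H_0)$, $(H_1)$ and $(R_p)$ with $p$ finite. If $b$ is nondegenerate and $v$ is ω-tubular at $b$, then $x_r(b)$ converges to the θ-center.*

The proof requires an estimate for the binding constraints. We write $x_r=x_r(b)$ and $u^r=\Phi(x_r)$.

**Lemma 5.3.** *Assume $(H_0)$ and $(H_1)$. If $v$ is differentiable at $b\in\Omega$ and $\partial_iv(b)<0$, then $u_i^r-b_i=O(r)$.*

*Proof.* Set $\lambda_j^r=\theta'((u_j^r-b_j)/r)$. Let $u\in\Omega$ and $x\in S(u)$. For $t\in[0,1]$, the penalized objective at $(1-t)x_r+tx$ is at most

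$$(1-t)\Phi_0(x_r)+tv(u)+r\sum_j\theta\Big(\frac{(1-t)u_j^r+tu_j-b_j}{r}\Big),$$

with equality at $t=0$. The derivative of this expression at 0 is therefore nonnegative:

$$(4)\qquad v(u)\ge\Phi_0(x_r)-\langle\lambda^r,u-u^r\rangle .$$

Choose $\delta>0$ with $u=b-2\delta\mathbf 1\in\Omega$. Then (4) bounds $\sum_j\lambda_j^r(2\delta+u_j^r-b_j)$ from above. A term with $u_j^r-b_j\ge-\delta$ is at least $\delta\lambda_j^r$. In the other terms, $\lambda_j^r\le\theta'(-\delta/r)\to0$ and the second factor is bounded. Hence $\lambda^r$ is bounded as $r\to0$.

Let $(\bar x,\bar\lambda)$ be a cluster point of $(x_r,\lambda^r)$. Then $\bar x\in S(b)$, and $\bar\lambda_j=0$ whenever $\Phi_j(\bar x)<b_j$. By (4) and the lower semicontinuity of $\Phi_0$,

$$v(u)\ge v(b)-\langle\bar\lambda,u-b\rangle\quad\text{for all }u\in\Omega .$$

Thus $\lambda^r\to-\nabla v(b)$, and $(u_i^r-b_i)/r$ tends to the finite number $(\theta')^{-1}(-\partial_iv(b))$. **Q.E.D.**

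*Proof of theorem 5.2.* Let $x^*$ be the θ-center, $J=J(b)$, and $I$ the complement of $J$. If $J$ is empty, then $S(b)$ is a singleton by $(H_0)$, and theorem 2.1 applies. Otherwise, choose $q,q'\in\mathbb Q^J$ with

$$\Phi_J(x^*)<q<b_J<q'.$$

Moving $x^*$ slightly towards a Slater point shows that $(b_I,q)\in\Omega$. Since $x^*$ is feasible for this right-hand side, $v(b_I,q)=v(b)$. The convex nonincreasing function $v(b_I,\cdot)$ is thus constant on the box between $q$ and $b_J$. This box has interior points, so $v(b)$ is the minimum of that function, and $v(b_I,q')=v(b)$.

The defect $w$ associated with $(J,q,q')$ therefore vanishes at $b$. By lemma 5.3, $|u_I^r-b_I|\le Cr$ for some $C>0$. Using ω-tubularity and then $(R_p)$, we obtain

$$w(u_I^r,b_J)=o(\omega(Cr))=o(\omega(r)).$$

For small $r$ we have $u_J^r\le q'$, so that $\Phi_0(x_r)\ge v(u_I^r,q')$. Compare $x_r$, in $(\mathrm{CP}_r^b)$, with a point of $S(u_I^r,q)$. The penalty terms with index in $I$ are no larger at that point than at $x_r$. Hence

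$$r\sum_{j\in J}\Big[\theta\Big(\frac{u_j^r-b_j}{r}\Big)-\theta\Big(\frac{q_j-b_j}{r}\Big)\Big]\le v(u_I^r,q)-v(u_I^r,q')=o(\omega(r)).$$

Suppose that $x_r\to\bar x$ along a sequence $r\to0$, and let $\delta>0$. Eventually $u_j^r\ge\Phi_j(\bar x)-\delta$ along this sequence. Since θ is increasing, division by $\omega(r)$ gives

$$\sum_{j\in J}\beta_r(b_j-\Phi_j(\bar x)+\delta)\le\sum_{j\in J}\beta_r(b_j-q_j)+o(1).$$

We let $r\to0$ using (2), then $\delta\to0$, and finally $q\to\Phi_J(x^*)$. This yields

$$\sum_{j\in J}\beta(b_j-\Phi_j(\bar x))\le\sum_{j\in J}\beta(b_j-\Phi_j(x^*)).$$

As $\bar x\in S(b)$, it follows that $\bar x=x^*$. **Q.E.D.**

*Proof of theorem 5.1.* By theorem 5.2, a point of $E$ is either degenerate, or a zero of one of the countably many defects at which the estimate of definition 4.1 fails. Lemma 3.3 deals with the degenerate points.

Statements *i* and *ii* follow from the corresponding parts of proposition 4.2, since the hypothesis of *ii* means that $r^2=O(\omega(r))$. By (1), $r^m=o(\omega(r))$ whenever $m>1+p$. So *iii* follows from proposition 4.3, and *iv* from proposition 4.2 *iii* applied to each $s\in\,]p,1[$. **Q.E.D.**

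### 5.2. Divergence for almost every right-hand side

All our examples are *bound constrained*: $N=M$, $\Phi_i(x)=x_i$, and $\Phi_0=f$ is a finite convex function such that $(H_0)$ holds. Then $\Omega=\mathbb R^M$. The examples extend to more constraints by appending functions $\Phi_i\equiv0$ with $b_i>0$.

**Theorem 5.4.** *Assume $(H_1)$, and let $k\ge2$ be an integer such that $\liminf_{t\to+\infty}t^k\theta'(-t)=0$. There is a bound constrained program in $\mathbb R^2$, with a $C^k$ objective, for which $D$ contains almost every point of $]0,1[\,\times[2,+\infty[$. All the points of this strip are nondegenerate.*

**Theorem 5.5.** *Assume $(H_1)$, and suppose that $\omega(r)=O(r^{1+p})$ with $0<p\le1$. There is a bound constrained program in $\mathbb R^2$, with a $C^1$ objective, for which the nondegenerate points of $D$ form a set of Hausdorff dimension at least $1+p$.*

Thus the tail condition in theorem 5.1 *ii* is necessary, and the smoothness required in *iii* must grow linearly with $p$. The bound in *iv* is attained by $\theta_p$ for all $p\in\,]0,1[$ and $M\ge2$.

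Both proofs use one construction. We fix three $C^\infty$ functions on $\mathbb R$:

- a convex function φ which vanishes on $]-\infty,0]$, with $0<\varphi'\le1$ on $]0,+\infty[$;
- a function χ supported in $[-\frac12,\frac12]$, with $\chi(0)=1$ and $0\le\chi<1$ elsewhere;
- a function Γ such that $\Gamma''\ge|\chi''|$ and $\Gamma''$ is supported in $[-1,1]$.

The function $G(x,y)=\varphi(\chi(x)-y)+\Gamma(x)$ is Lipschitz. It is convex, since its Hessian is

$$\varphi''\cdot(\chi',-1)^{\otimes2}+(\varphi'\chi''+\Gamma'')\,(1,0)^{\otimes2}.$$

Consider a sequence of *bumps*, with centers $c_j\in[0,1]$, radii $\rho_j\in\,]0,1]$ and heights $h_j>0$, such that $\sum_jh_j/\rho_j<+\infty$. After discarding finitely many of them, we may assume that $\|\partial_xG\|_\infty\sum_jh_j/\rho_j\le\omega(1)/3$. Set

$$(5)\qquad f(x,y)=-\tfrac23\,\omega(1)\,x+\varphi(-y)+\sum_jh_j\,G\Big(\frac{x-c_j}{\rho_j},y\Big).$$

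The series converges locally in $C^1$. The function $f$ is convex, and

$$-\omega(1)\le\partial_xf\le-\omega(1)/3,\qquad f(x,y)\ge f(x,1)+\varphi(-y),$$

so $(H_0)$ holds. If $b_2>1$, then $(b_1,1)\in S(b)$ and $v(b)=f(b_1,1)$. Such a point $b$ is therefore nondegenerate.

For $\delta>0$, let $T_\delta=\{\xi\in\mathbb R:|\xi-c_j|\ge\delta\rho_j\text{ for all }j\}$.

**Lemma 5.6.** *Let $t\in\mathbb R$ satisfy the two conditions below.*

*(a) Along some sequence of indices, $c_j<t$, $c_j\to t$ and $\omega(t-c_j)/h_j\to0$.*

*(b) For some $\delta>0$, the point $t$ is a limit of points of $T_\delta\,\cap\,]-\infty,t[$.*

*Then, for the objective (5), $(t,b_2)\in D$ for every $b_2\ge2$.*

Note that both conditions persist when finitely many bumps are discarded.

*Proof.* Put $\chi_j(x)=\chi((x-c_j)/\rho_j)$. The trajectory $(x_r,y_r)$ is characterized by

$$\theta'\Big(\frac{x_r-t}{r}\Big)=-\partial_xf(x_r,y_r),\qquad \theta'\Big(\frac{y_r-b_2}{r}\Big)=\varphi'(-y_r)+\sum_jh_j\varphi'(\chi_j(x_r)-y_r).$$

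It is bounded on some interval $]0,r_0]$. It is also continuous there. Indeed, when $r$ stays away from 0, the arguments of $\theta'$ remain in a compact subset of $]-\infty,\eta[$, so we can pass to the limit in these equations and use uniqueness.

The first equation gives $t-Cr\le x_r\le t-r$ for a constant $C$. Hence every $\xi<t$ close to $t$ equals $x_r$ for some $r\le t-\xi$.

The left side of the second equation is positive, which forces

$$y_r\le\sup_j\chi_j(x_r)\le1 .$$

Since $b_2\ge2$, that left side is then at most $\omega(r)\le\omega(t-x_r)$.

When $x_r=c_j$, with $j$ as in (a), we get $\varphi'(1-y_r)\le\omega(t-c_j)/h_j\to0$. So $y_r\to1$ along a sequence $r\to0$. By (b), there is another sequence $r\to0$ along which $x_r\in T_\delta$. Along it, $y_r\le\max_{|x|\ge\delta}\chi(x)<1$. **Q.E.D.**

*Proof of theorem 5.4.* For $n\ge2$, choose $r_n\in\,]0,1/n]$ with $\omega(r_n)\le n^{-2k-3}r_n^k$. The bumps of generation $n$ are centered at the points of $r_n\mathbb Z\cap[0,1]$, with radius and height

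$$\rho=r_n/n^2,\qquad h=\rho^k/n^2 .$$

There are at most $2/r_n$ of them. Therefore

$$\sum_jh_j/\rho_j\le\sum_j\rho_j\le\sum_n2/n^2<+\infty .$$

We check that $f$ is $C^k$. The series of derivatives in $y$ alone converge locally uniformly, since $\sum h_j<+\infty$. Any other derivative of $G$ of order at least 2 vanishes for $|x|\ge1$. The intervals $[c-\rho,c+\rho]$ of one generation are disjoint. So generation $n$ contributes $O(h\rho^{-k})=O(n^{-2})$, locally uniformly, to each such derivative of order at most $k$.

Let $t\in\,]0,1[$. Generation $n$ has a center $c$ with $0<t-c\le r_n$, and then $\omega(t-c)/h\le1/n$. Thus (a) holds for every such $t$.

The complement of $T_\delta$ has measure at most $2\delta\sum\rho_j$, so almost every $t$ lies in $T_{1/m}$ for some integer $m$. A subset of $\mathbb R$ has only countably many points which are isolated from the left. Hence (b) holds for almost every $t$, and lemma 5.6 applies. **Q.E.D.**

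*Proof of theorem 5.5.* For $n\ge0$, let $\ell_n=\big(2^{-n}(n+1)^{-4}\big)^{1/p}$. We build a Cantor set $T\subset[0,1]$ whose $n$-th stage consists of $2^n$ closed intervals of length $\ell_n$. From each of them we remove the open middle gap of radius

$$\rho=\ell_n/2-\ell_{n+1}\ge\ell_n/(2n+4).$$

In this gap we place a bump with the same center and radius, and with height $h=(n+1)\ell_n^{1+p}$. Then

$$\sum_jh_j/\rho_j\le\sum_n(2n+4)(n+1)^{-3}<+\infty,\qquad T\subset T_1 .$$

All but countably many $t\in T$ fall in the right-hand subinterval at infinitely many stages. At such a stage, the center $c$ of the gap satisfies $0<t-c\le\ell_n$, so $\omega(t-c)/h=O(1/n)$. The left endpoints of these gaps belong to $T$ and tend to $t$ from the left. Thus (a) and (b) hold.

Give mass $2^{-n}$ to each interval of stage $n$. An interval of length between $\ell_{n+1}$ and $\ell_n$ then has mass at most $2^{1-n}$, which is $O(\ell_{n+1}^s)$ for every $s<p$. By the mass distribution principle, $\dim_HT\ge p$. Up to countably many rays, $D$ contains $T\times[2,+\infty[$, whose dimension is at least $1+p$ by [12, Theorem 8.10]. **Q.E.D.**

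### 5.3. Divergence with infinitely smooth data

**Theorem 5.7.** *Assume $(H_1)$ and $(R_p)$.*

*i. If $p=+\infty$, there is a bound constrained program in $\mathbb R^2$, with a $C^\infty$ objective, such that $D\supset\{b:0\le b_1<b_2\}$.*

*ii. If $p<+\infty$ and $a:[0,1]\to\mathbb R$ is continuous, there is a bound constrained program in $\mathbb R^3$, with a $C^\infty$ objective, such that $D\supset\operatorname{graph}(a)\times[10,+\infty[$.*

**Remark.** The graph of a continuous function can have Hausdorff dimension 2 (see [20]). So the null sets of theorem 5.1 can have dimension $M$ when $M\ge3$, even for the logarithmic barrier and $C^\infty$ data. In particular, nondegeneracy cannot be omitted from theorem 5.1 *iv*.

As in [7, Theorem 5.5], the objective and a sequence of penalty parameters are built together by induction. Here the same sequence has to work for all the right-hand sides in the statement.

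*Proof.* We treat both cases in three variables. For $n\ge2$, let $\varepsilon_n=1/n!$, and let $\pi_n$ be 0 for even $n$ and 1 for odd $n$. In case *ii*, extend $a$ to a compactly supported continuous function, and choose $a_n\in C_c^\infty(\mathbb R)$ with $|a_n-a|\le\varepsilon_n/4$. In case *i*, take $a=a_n=0$. Define

$$L_n(x,y,z)=a_n(x)-y-\varepsilon_n(1+\pi_nz),$$

$$f(x,y,z)=\tfrac12(x-3)^2+\varphi(-z)+\sum_{n\ge2}\gamma_n\,\varphi(L_n(x,y,z)).$$

*Choice of the parameters.* We choose positive numbers $\gamma_2,r_2,\gamma_3,r_3,\dots$ in this order. We take $\gamma_n$ so small that $\gamma_n\varphi(L_n)$ has $C^n$ norm at most $2^{-n}$ on $[-n,n]^3$, and that $\gamma_n(\|a_n'\|_\infty+\|a_n''\|_\infty)\le2^{-n}$. We also require $\gamma_{n+1}\le\min\{\gamma_n/2,\ \theta'(-n/r_n)/4\}$, so that

$$(6)\qquad\sum_{m>n}\gamma_m\le\tfrac12\,\theta'(-n/r_n).$$

Given $\gamma_n$, we take $r_n\le1/n$ so small that

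$$(7)\qquad\theta'(-\varepsilon_n/r_n)<\gamma_n\varphi'(\varepsilon_n),\qquad |a(x)-a(x')|\le\varepsilon_n/4\ \text{ for }|x-x'|\le nr_n,$$

and that, according to the case,

$$(8_i)\qquad\theta'\big(-(1+\tfrac1n)\tau\big)<\tfrac12\,\varepsilon_n\,\theta'(-\tau)\quad\text{for all }\tau\ge\varepsilon_n/r_n,$$

$$(8_{ii})\qquad\theta'(-9/r_n)<\tfrac12\,\varepsilon_n\,\theta'(-4\varepsilon_n/r_n).$$

Condition $(8_i)$ can be met by $(R_\infty)$. Condition $(8_{ii})$ can be met because the ratio of the two derivatives tends to $(4\varepsilon_n/9)^{1+p}<\varepsilon_n/2$ as $r_n\to0$.

The function $f$ is $C^\infty$. Its Hessian dominates $(1-\sum\gamma_n\|a_n''\|_\infty)\,e_1\otimes e_1$, so it is convex. A bound on $f$ bounds $|x|$ and bounds $z$ from below. If $z$ is also bounded above, the term $\gamma_2\varphi(L_2)$ bounds $y$ from below. Hence $(H_0)$ holds.

*The trajectory at $r=r_n$.* Let $b=(t,a(t)+d,b_3)$ with $t\in[0,1]$. We assume $0\le d<b_3$ in case *i*, and $d=0$, $b_3\ge10$ in case *ii*. We have $f\ge\frac12(x-3)^2$, with equality at $(t,a(t),0)$. So every point of $S(b)$ satisfies $x=t$ and $z\ge0$.

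Suppose that the trajectory converges, and let $\bar z\ge0$ be the third coordinate of its limit. Denote by $(x,y,z)$ its value at $r=r_n$, with $n$ large. Then $z\ge-1/4$. With $\mu_m=\gamma_m\varphi'(L_m)\in[0,\gamma_m]$, the optimality conditions are

$$\theta'\Big(\frac{x-t}{r_n}\Big)=3-x-\sum_m\mu_ma_m'(x),$$

$$\lambda_2:=\theta'\Big(\frac{y-b_2}{r_n}\Big)=\sum_m\mu_m,\qquad \lambda_3:=\theta'\Big(\frac{z-b_3}{r_n}\Big)=\varphi'(-z)+\sum_m\pi_m\varepsilon_m\mu_m .$$

The right side of the first equation lies in $[1,4]$, so $|x-t|\le nr_n$ for large $n$. Put $\sigma=a(t)-y$, so that $b_2-y=d+\sigma$. By (7),

$$(9)\qquad\big|L_m-\sigma+\varepsilon_m(1+\pi_mz)\big|=|a_m(x)-a(t)|\le\varepsilon_m/2\quad\text{for }m\le n .$$

If $L_n>\varepsilon_n$, then (9) gives $\sigma>\varepsilon_n$, and (7) leads to the contradiction

$$\lambda_2\le\theta'(-\varepsilon_n/r_n)<\gamma_n\varphi'(\varepsilon_n)\le\mu_n\le\lambda_2 .$$

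So $L_n\le\varepsilon_n$, and (9) gives $\sigma\le(3+|z|)\varepsilon_n$. For $m<n$ we have $\varepsilon_m\ge n\varepsilon_n$, and therefore

$$L_m\le\sigma-\varepsilon_m/4\le(3+|z|-n/4)\,\varepsilon_n<0$$

when $n$ is large. Moreover, the trajectory is bounded, so $\lambda_2$ and $\lambda_3$ are at least $\theta'(-n/r_n)$. With (6), we obtain

$$(10)\qquad\mu_m=0\ \text{ for }m<n,\qquad\sum_{m>n}\mu_m\le\tfrac12\min\{\lambda_2,\lambda_3\}.$$

*Conclusion.* For even $n$, (10) gives $\lambda_3\le\varphi'(-z)+\lambda_3/2$, so $z<0$. Hence $\bar z=0$, and $|z|\le1$ for all large $n$.

For odd $n$, (10) gives $\lambda_3\ge\varepsilon_n\mu_n\ge\varepsilon_n\lambda_2/2$. Since $\sigma\le4\varepsilon_n$, it follows that

$$\theta'\Big(-\frac{b_3-z}{r_n}\Big)\ge\frac{\varepsilon_n}{2}\,\theta'\Big(-\frac{d+4\varepsilon_n}{r_n}\Big).$$

In case *ii*, we have $d=0$ and $b_3-z\ge9$, which contradicts $(8_{ii})$. In case *i*, we have $b_3-z\ge(1+\frac1n)(d+4\varepsilon_n)$ for large $n$, which contradicts $(8_i)$. Thus the trajectory has no limit.

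This proves *ii*. In case *i* the variable $x$ decouples and $x_r\to t$. Deleting it leaves a planar program whose trajectory diverges for every right-hand side $(d,b_3)$ with $0\le d<b_3$. **Q.E.D.**

We can now answer the question of the introduction.

**Corollary 5.8.** *Let θ satisfy $(H_1)$ and $(R_p)$ for some $p\in[0,+\infty]$, and consider all programs satisfying $(H_0)$.*

*i. The set $D$ is Lebesgue null for every program if and only if $\liminf_{t\to+\infty}t^2\theta'(-t)>0$.*

*ii. The set $D$ is meagre for every program if and only if $p<+\infty$.*

*iii. The set $D$ is Lebesgue null for every program with $C^\infty$ data if and only if $p<+\infty$.*

*Proof.* By (1), the condition in *i* implies $p\le1$. So *i* follows from theorem 5.1 *ii* and from theorem 5.4 with $k=2$. The other two statements follow from theorem 5.1 *i* and *iii*, and from theorem 5.7 *i*. **Q.E.D.**
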